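# The Implicit Bias of Stochastic AdaGrad-Norm for Log-Linear Policy Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which optimal policy a policy gradient method selects. We study stochastic AdaGrad-Norm with log-linear softmax policies on a finite episodic Markov decision process, for any base step size and any bounded unbiased gradient estimate. We describe the limit almost surely on the event that the value tends to the optimum. This event has probability close to one when the initial value is close enough to optimal, and probability one for tabular REINFORCE. On it, the direction of the last iterate converges at the rate $O(\sqrt{\ln\ln\ln n/\ln n})$. If the noise excites the directions in which the policy still randomizes, the limit is the hard-margin SVM that separates one optimal deterministic policy from all paths ending in a first mistake. For almost every feature map it is then a strict local maximizer of a path margin. Arbitrarily weak isotropic noise is enough. With exact gradients the conclusion fails on an open set of initial points, already for two states. For REINFORCE with nondegenerate returns and distinct action features, the limit also gives the exact exponent at which the value converges.

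## 1 INTRODUCTION

When many parameters solve a training problem, the optimizer decides which one is returned. For logistic regression on separable data, gradient descent picks the hard-margin support vector machine (SVM) (Soudry et al., 2018). The paper *The Implicit Bias of Stochastic AdaGrad-Norm on Separable Data*, cited below as [IB], obtains the same limit for the iteration

$$S_n=S_{n-1}+\|G_n\|^2,\qquad \theta_{n+1}=\theta_n-\frac{\alpha_0}{\sqrt{S_n}}G_n, \tag{1}$$

where $G_n$ is an unbiased gradient estimate whose noise need not vanish. [IB] motivates this noise model by policy gradients, but its theorems concern a convex classification loss. The policy gradient objective is not convex, no labels are given, and many policies can be optimal. This leaves a question:

*Does stochastic AdaGrad-Norm maximize a margin in reinforcement learning, and if so, which margin?*

**Formulation of the convergence** Let $\pi_\theta(a|s)\propto\exp(\theta^\top\phi(s,a))$. A *failing path* is a possible initial segment of an episode that ends with its first suboptimal action. The *path margin* is

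$$\Gamma(\theta):=\min_{\tau\text{ failing}}\ \sum_{(s,a)\in\tau}\Big(\max_{a'}\theta^\top\phi(s,a')-\theta^\top\phi(s,a)\Big). \tag{2}$$

It is the total logit gap that must be overcome to lead the greedy policy into a mistake. Gaps add along a path, so a policy gains margin by staying several deviations away from failure. Our goal is to prove that $\theta_n/\|\theta_n\|$ converges and to relate the limit to $\Gamma$.

**Challenges in analyzing policy gradient** There are three obstacles.

(I) The limit is not known in advance, so the distance to it cannot serve as a Lyapunov function.

(II) The second-order noise terms in the descent inequality for the logarithm of the objective can sum to order $\ln n$. This is the order of the margin itself.

(III) Directions that do not even locally maximize $\Gamma$ can attract the noiseless iteration. Results on avoiding unstable equilibria (Pemantle, 1990) do not exclude them.

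**Related works** For homogeneous networks, gradient flow converges in direction to a KKT point of the margin (Lyu & Li, 2020; Ji & Telgarsky, 2020), which need not be a local maximizer (Vardi et al., 2022). Schechtman & Schreuder (2025) identify the limit points of stochastic subgradient descent on such networks. Cai et al. (2025) prove directional convergence with exact gradients for near-homogeneous models, a class that includes differences of log-sum-exp functions. Their KKT theorem needs a gradient condition that these functions violate near ties. Tarzanagh et al. (2023) prove local convergence of gradient descent to SVM directions for softmax attention.

Work on softmax policy gradient mostly concerns the value. Tabular global convergence is known for exact gradients (Agarwal et al., 2021) and for REINFORCE with any constant step (Robertson et al., 2025). For log-linear bandits, Lin et al. (2025) give sufficient conditions for global convergence and examples where it fails. Mousavi-Hosseini & Erdogdu (2026) assume a margin and derive sample complexity bounds. Margins between policies appear as an explicit objective in Ratliff et al. (2006). We know of no published result that identifies the limiting direction of a stochastic policy gradient method in an MDP with general features.

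**Contributions** We work on the event that the value tends to the optimum. Theorem 4.1 gives conditions under which this event is likely or certain.

(I) For every bounded unbiased estimator, the last iterate converges in direction at the rate $O(\sqrt{\ln\ln\ln n/\ln n})$ (Theorem 4.2). The rate in [IB] is $o(\ln^{-(1-\epsilon)/2}n)$, for the best iterate and a convex loss. Our tool is a Łojasiewicz-type length inequality for piecewise linear functions that tolerates perturbations.

(II) Under an excitation condition on the noise, the limit is the SVM of a single optimal policy, and for almost all features it is a strict local maximizer of $\Gamma$ (Theorem 4.3). This is our main result. Both conclusions can fail with exact gradients (Section 5), so here noise can be the cause of the max-margin bias.

(III) For REINFORCE with nondegenerate returns and distinct action features, the value gap is $n^{-1/(2-\kappa)+o(1)}$, where $\kappa\in[0,1]$ is read off from the limit (Theorem 4.4).

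## 2 PROBLEM FORMULATION

Consider an episodic MDP with finitely many states and actions and bounded random rewards. The states are arranged in layers, and each transition moves to a later layer or ends the episode. Every state is reachable under some policy. The features $\phi(s,a)\in\mathbb R^d$ are arbitrary. They are *tabular* if they are the standard basis vectors indexed by $(s,a)$.

Let $J$ be the expected return, $J^*$ its optimum, and $V^*,Q^*$ the optimal value functions. An action is suboptimal if $Q^*(s,a)<V^*(s)$, and we assume that one exists. The objective is

$$g(\theta):=J^*-J(\pi_\theta)=\mathbb E_{\pi_\theta}\sum_{(s,a)\in\text{episode}}\big(V^*(s)-Q^*(s,a)\big).$$

Let $\Pi$ be the set of deterministic policies, let $\Pi^-=\{f\in\Pi:J(f)<J^*\}$, and put $\Phi(f)=\sum_s\phi(s,f(s))$. No state is visited twice, so all actions can be sampled before the episode begins (Kuhn, 1953). Therefore

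$$g(\theta)=\frac{\sum_{f\in\Pi^-}(J^*-J(f))\,e^{\theta^\top\Phi(f)}}{\sum_{f\in\Pi}e^{\theta^\top\Phi(f)}}. \tag{3}$$

A policy $f$ is *greedy* for $\theta$ if $f(s)$ maximizes $\theta^\top\phi(s,\cdot)$ at every state. A policy lies in $\Pi^-$ exactly when it agrees with some failing path, and any failing path can be completed greedily at the other states. Hence

$$\Gamma(\theta)=\max_{f\in\Pi}\theta^\top\Phi(f)-\max_{f\in\Pi^-}\theta^\top\Phi(f). \tag{4}$$

The analogue of separability is that $\Gamma$ is positive somewhere, or equivalently $\inf g=0$. We assume this throughout.

The *SVM of an optimal policy* $f$ is, when the constraints are feasible,

$$w_f:=\arg\min\Big\{\|w\|\ :\ \sum_{(s,a)\in\tau}w^\top\big(\phi(s,f(s))-\phi(s,a)\big)\ge1\ \text{ for all failing }\tau\Big\}. \tag{5}$$

We run (1) with arbitrary $\alpha_0>0$, $S_0>0$ and $\theta_1\in\mathbb R^d$. We write $\mathbb E_n$ for expectation given the history $\mathscr F_n$ before step $n$.

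## 3 STOCHASTIC GRADIENT SETTING

**Assumption 3.1.** *$\mathbb E_nG_n=\nabla g(\theta_n)$, and $\|G_n\|\le K$ for a constant $K$.*

This allows exact gradients. The next assumption is used only for Theorem 4.3 and its corollaries. Let $\mathcal I_s(\theta)$ be the covariance matrix of $\phi(s,a)$ under $a\sim\pi_\theta(\cdot|s)$, and let $\mathcal I=\sum_s\mathcal I_s$.

**Assumption 3.2 (excitation).** *There are $\mu,K_1>0$ with $\mathbb E_n[G_nG_n^\top]\succeq\mu\,\mathcal I(\theta_n)-K_1g(\theta_n)I$.*

**Additive noise** Take any estimator satisfying Assumption 3.1 and add independent bounded centered noise with a fixed positive definite covariance. Both assumptions then hold, because $\mathcal I$ is bounded. The noise may be arbitrarily small.

**REINFORCE** Sample an episode from $\pi_{\theta_n}$, with total reward $\hat R_n$, and set (Williams, 1992)

$$G_n=-\hat R_n\sum_{(s,a)\in\text{episode}}\nabla\ln\pi_{\theta_n}(a|s). \tag{6}$$

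Assumption 3.1 holds. We call the returns *nondegenerate* if $\hat R_n$ has a positive second moment given any possible episode without suboptimal actions. Noisy rewards are one example, and a reward of one for success is another.

Let $\rho_\theta(s)$ be the probability of visiting $s$. The summands in (6) are martingale differences, and an episode contains a suboptimal action with probability at most $Cg$. So nondegenerate returns give

$$c\sum_s\rho_{\theta_n}(s)\mathcal I_s(\theta_n)-Cg(\theta_n)I\ \preceq\ \mathbb E_n[G_nG_n^\top]\ \preceq\ C\sum_s\rho_{\theta_n}(s)\mathcal I_s(\theta_n). \tag{7}$$

If also $\inf_{\theta,s}\rho_\theta(s)>0$, as in a contextual bandit, then Assumption 3.2 holds with no added noise.

## 4 MAIN RESULTS

We begin with the value. Let $\mathcal E:=\{g(\theta_n)\to0\}$.

**Theorem 4.1.** *Let Assumption 3.1 hold.*

*(a) There is $g_0>0$, depending only on the MDP and the features, such that almost surely either $\mathcal E$ occurs or $\liminf g(\theta_n)\ge g_0$.*

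*(b) For fixed $\alpha_0,S_0,K$, we have $\mathbb P(\mathcal E)\to1$ as $g(\theta_1)\to0$.*

*(c) For REINFORCE with tabular features, $\mathbb P(\mathcal E)=1$.*

Next we turn to the direction.

**Theorem 4.2.** *Let Assumption 3.1 hold. Almost surely on $\mathcal E$, we have $\ln(1/g(\theta_n))\asymp\ln n$, and $\theta_n/\ln(1/g(\theta_n))$ converges to a vector $w$ with $\Gamma(w)=1$. Moreover,*

$$\Big\|\frac{\theta_n}{\|\theta_n\|}-\frac w{\|w\|}\Big\|=O\Big(\sqrt{\frac{\ln\ln\ln n}{\ln n}}\Big).$$

*The limit is the shortest vector $w'$ such that $w'^\top(\Phi(f)-\Phi(f'))\ge1$ for all $f$ greedy for $w$ and all $f'\in\Pi^-$. In particular, it has finitely many possible values.*

This characterization is only a stationarity condition, since ties between greedy policies can hold $w$ away from every maximizer of the margin. Excitation gives a much stronger conclusion.

**Theorem 4.3.** *Let Assumptions 3.1 and 3.2 hold.*

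*(a) Almost surely on $\mathcal E$, $w=w_f$ for a single optimal deterministic policy $f$ that is greedy for $w$.*

*(b) Suppose that the feature map lies outside a Lebesgue null set determined by the MDP and $d$. Then, almost surely on $\mathcal E$, $w/\|w\|$ is a strict local maximizer of $\Gamma$ on the unit sphere.*

**Intuition of the theorem** The drift moves $\theta_n$ a distance of order $\ln n$. Under persistent noise of any size, the normalization in (1) makes the accumulated variance of order $\ln n$ as well. The total fluctuation is then about $\sqrt{\ln n}$, which is too small to disturb the direction. But the variance per unit of distance travelled does not decay. The barriers that hold a tie in place have bounded height, so the iterates eventually cross them.

*Proof Sketch.* We subtract the limiting ray from the iterates. The remainder follows a perturbed ascent flow of a smoothing of a piecewise linear function $\Psi$. Suppose that $\Psi$ has no local maximum.

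**Step 1**: At infinitely many times, $\Psi$ is not too negative and the step size is suitably matched to the objective.

**Step 2**: At such a time, committing to one of the nearly greedy policies would increase $\Psi$ at a linear rate.

**Steps 3 and 4**: By a change of measure, the noise imitates this commitment, and then stays small, with probability bounded below.

**Step 5**: In that case the remainder grows linearly forever, which contradicts convergence to the ray.

So $\Psi$ has a local maximum, and both claims follow by convex geometry. The full proof is in Appendix B.7. $\square$

If the optimal action is unique along optimal episodes, only the last term of each sum in (5) is nonzero. Theorem 4.3(a) then identifies the limit completely.

**Corollary 4.1.** *Let Assumptions 3.1 and 3.2 hold. Suppose that each state $s$ reachable by optimal actions has a unique optimal action $a^*(s)$. Then, almost surely on $\mathcal E$, $w$ is the multiclass hard-margin SVM of these states with labels $a^*(s)$. Its direction is the global maximizer of $\Gamma$ on the unit sphere.*

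Finally, the limit determines the speed of learning. Let $\kappa$ be the smallest difference between the two highest scores $w^\top\phi(s,\cdot)$, over the states with at least two actions that some policy greedy for $w$ can reach.

**Theorem 4.4.** *Consider REINFORCE with nondegenerate returns, and let the actions at each state have distinct features. Almost surely on $\mathcal E$, we have $\kappa\in[0,1]$ and*

$$g(\theta_n)=n^{-\frac1{2-\kappa}+o(1)},\qquad \frac{\theta_n}{\ln n}\to\frac{w}{2-\kappa}.$$

**Corollary 4.2.** *Run (1) with REINFORCE on a tabular bandit with nondegenerate returns, at least two optimal arms and $m\ge1$ suboptimal arms. Almost surely the policy converges to one optimal arm, every other optimal arm has probability $n^{-m/(m+2)+o(1)}$, and $g(\theta_n)=n^{-(m+1)/(m+2)+o(1)}$.*

*Proof.* All four theorems apply, and $\mathbb P(\mathcal E)=1$. The vector $w_f$ equals $m/(m+1)$ on the chosen arm, $0$ on the other optimal arms and $-1/(m+1)$ on the rest. Thus $\kappa=m/(m+1)$. $\square$

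## 5 EXAMPLE

We show that Assumption 3.2 cannot be dropped. At the initial state, the good action ends the episode with reward $2$, and the bad action leads to a second state. There the good action gives reward $1$ and the bad action gives $0$. The good actions have features $(1,0)$ and $(-1/10,1)$, and the bad actions have feature $0$.

Let $x,y$ be the scores of the two good actions and $\sigma$ the logistic function. Then

$$g=\sigma(-x)\big(1+\sigma(-y)\big),\qquad\Gamma=\max(x,0).$$

The only local maximizer on the circle with positive margin is $(1,0)$.

With exact gradients, put $\lambda_n=\alpha_0g(\theta_n)/\sqrt{S_n}$ and $k(y)=\sigma(y)\sigma(-y)/(1+\sigma(-y))$. Iteration (1) becomes

$$x_{n+1}=x_n+\lambda_n\big(\sigma(x_n)-0.1\,k(y_n)\big),\qquad y_{n+1}=y_n+\lambda_n\big(1.01\,k(y_n)-0.1\,\sigma(x_n)\big).$$

Start with $x_1$ large and $y_1\in(0,3)$. Then $x_n$ increases, and $\lambda_n$ stays so small that the second map is increasing in $y$. Since $k(0)=1/6$ and $k(3)<0.044$, this map preserves $[0,3]$. Also $x_n\to\infty$, since otherwise $\lambda_n\ge c/\sqrt n$ would force divergence. Thus $g(\theta_n)\to0$, but the direction tends to $(10,1)/\sqrt{101}$. The failure persists under small changes of the features.

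Now add bounded isotropic noise of any positive size. By Theorem 4.1(b) and Corollary 4.1, the direction tends to $(1,0)$ with a probability that approaches one as $x_1\to\infty$.

## 6 CONCLUSION

When stochastic AdaGrad-Norm reaches the optimal value with a log-linear policy, its direction converges. Under excitation, the limit is the path SVM of one optimal policy. The results are asymptotic and do not bound the time needed to leave a tie. For general features we do not claim that the optimum is always reached. Theorem 4.3 also does not cover plain REINFORCE when rarely visited states make Assumption 3.2 fail.

## A USEFUL LEMMAS

Assumption 3.1 is in force. The letters $c,C$ denote positive deterministic constants. Constants in $O(\cdot)$ and $\asymp$ may depend on the sample path. Put $\varrho(t)=\sqrt{(t+3)\ln\ln(t+3)}$.

**Lemma A.1** (Robbins & Siegmund, 1971; Freedman, 1973; 1975). *The following hold almost surely.*

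*(a) Let $Y_n\ge0$ be adapted and integrable, with drifts $\mathbb E_nY_{n+1}-Y_n$. On the event that the partial sums of the drifts are bounded above, they are bounded below and $Y_n$ is bounded. On the event that the positive parts of the drifts are summable, so are the negative parts, and $Y_n$ converges.*

*(b) If $X_k\ge0$ is uniformly bounded and $\mathscr F_{k+1}$-measurable, then $1+\sum_{k<n}X_k\asymp1+\sum_{k<n}\mathbb E_kX_k$.*

*(c) A martingale with bounded increments and predictable quadratic variation at most $W_n$ is $O(\varrho(W_n))$.*

Part (a) in this form follows by stopping before the partial sums exceed a given level. The martingale part of $Y_n$ is then bounded below and converges.

**Notation for the iterates.** Put $F=-\ln g$, $g_n=g(\theta_n)$, $F_n=F(\theta_n)$ and

$$\eta_n=\frac{\alpha_0}{\sqrt{S_{n-1}}},\quad v_n=\mathbb E_n\|G_n\|^2,\quad h_n=\eta_ng_n,\quad t_n=\sum_{k<n}h_k,\quad u_n=1+\ln\frac{S_{n-1}}{S_0}.$$

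Let $\xi_n=G_n-\nabla g(\theta_n)$, $M_n=-\sum_{k<n}\eta_k\xi_k$ and $W_n=\sum_{k<n}\eta_k^2v_k$. Then

$$\theta_{n+1}-\theta_n=h_n\nabla F(\theta_n)-\eta_n\xi_n+r_n,\qquad\|r_n\|\le C\eta_n^3\|G_n\|^2. \tag{8}$$

The steps, the $h_n$ and the ratios $S_n/S_{n-1}$ are bounded. Comparison with integrals gives, for $\epsilon>0$,

$$\sum_{k\ge n}\eta_k^{2+\epsilon}\|G_k\|^2\le C_\epsilon\eta_n^\epsilon,\qquad\sum_{n\le k<n'}\eta_k^2\|G_k\|^2\le C\ln\frac{\eta_n}{\eta_{n'}}. \tag{9}$$

Hence $\sum\eta_n^{2+\epsilon}v_n<\infty$ and $W_n=O(u_n)$ almost surely. Also $\sum\eta_n=\infty$. Set $\theta(t)=\theta_n$ and $M(t)=M_n$ on $[t_n,t_{n+1})$. By (8) and (9),

$$\Big\|\theta(t)-\theta_1-\int_0^t\nabla F(\theta(r))\,dr-M(t)\Big\|\le C. \tag{10}$$

**Notation for polyhedral flows.** Let $P,Q\subset\mathbb R^d$ be finite nonempty sets whose points carry fixed positive weights. Subsets and translates inherit the weights. The *score* of a point $p$ at $x$ is $p^\top x$. Its *deficit* is the highest score in its set minus its own. Let $P_R(x),Q_R(x)$ be the points with deficit at most $R$, and put

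$$\Gamma_{P,Q}(x)=\max_{p\in P}p^\top x-\max_{q\in Q}q^\top x,\qquad D_R(x)=\operatorname{conv}P_R(x)-\operatorname{conv}Q_R(x).$$

Let $\bar p(x)$ be the mean of the Gibbs distribution on $P$, which is proportional to the weight of $p$ times $e^{p^\top x}$. Define $\bar q(x)$ in the same way. A *flow of $(P,Q)$ with error $e$* is a locally bounded measurable curve satisfying

$$x(t)=x(0)+\int_0^t(\bar p-\bar q)(x(r))\,dr+e(t).$$

**Lemma A.2.** *There are $c,C>0$, depending only on $P,Q$, with the following property. For every $R>0$, every Lipschitz curve with $\dot y\in D_R(y)$ almost everywhere on $[0,T]$ satisfies*

$$\Gamma_{P,Q}(y(T))-\Gamma_{P,Q}(y(0))\ge c\|y(T)-y(0)\|-CR.$$

**Lemma A.3.** *There are $c,C,\delta>0$, depending only on the weighted sets, such that every flow of $(P,Q)$ with error $e$ has these properties.*

*(a) There is a Lipschitz curve $y$ with $y(0)=x(0)$, $\|y(t)-x(t)\|\le\|e(t)\|+C$ and $\dot y(t)\in D_{R(t)}(y(t))$ almost everywhere, where $R(t)=C(\|e(t)\|+\ln(2+t))$.*

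*(b) $\Gamma_{P,Q}(x(t))-\Gamma_{P,Q}(x(0))\ge c\|x(t)-x(0)\|-C\big(\sup_{r\le t}\|e(r)\|+\ln(2+t)\big)$.*

*(c) If $\Gamma_{P,Q}(x(0))\ge\lambda\ge C$ and $\|e(t)\|\le\delta(\lambda+t)$ on $[0,T]$, then $\Gamma_{P,Q}(x(t))\ge ct$ on $[0,T]$.*

For our objective, take $\mathcal P=\Phi(\Pi)$ and $\mathcal Q=\Phi(\Pi^-)$, with the weights from (3). Then $\Gamma=\Gamma_{\mathcal P,\mathcal Q}$, the gradient $\nabla F$ is the difference of the two Gibbs means, and $\mathcal I$ is the Gibbs covariance on $\mathcal P$.

**Lemma A.4.** *The functions $F-\Gamma$, $\nabla F$ and $\nabla^2F$ are bounded. There are $g_0,c>0$ such that $\|\nabla F\|\ge c$ wherever $g\le g_0$.*

**Lemma A.5.** *We have $\mathbb E_ng_{n+1}\le(1+C\eta_n^2v_n)g_n$. If $g_n\le g_0$ and $\beta\in[0,1]$, then*

$$\mathbb E_n[g_{n+1}\eta_{n+1}^{-\beta}]\le\eta_n^{-\beta}\big(g_n-c\eta_ng_n^2+C\eta_n^3v_n\big). \tag{11}$$

*Almost surely on $\mathcal E$, $F_n\asymp t_n\asymp\ln n$ and $W_n=O(t_n)$.*

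## B PROOFS OF LEMMAS AND THEOREMS

### B.1 PROOF OF LEMMA A.2

We use induction on $|P|+|Q|$, in all dimensions at once. Let $U$ be the span of $(P-P)\cup(Q-Q)$. All vectors $p-q$ have the same projection $b$ onto $U^\perp$. The component $y^\perp$ therefore moves with constant velocity $b$. If $b=0$ it does not move, and otherwise it contributes $\|b\|\,\|\Delta y^\perp\|$ to the increment of $\Gamma_{P,Q}$. The component in $U$ satisfies the hypothesis for the projected sets. This settles the case $U=\{0\}$, which includes the base case, and lets us assume $U=\mathbb R^d$.

The largest deficit at $x$ is now continuous, positively homogeneous, and positive for $x\ne0$. So there is $\epsilon>0$ such that, for each $x\ne0$, some point has deficit at least $\epsilon\|x\|$ throughout the ball of radius $\epsilon\|x\|$ about $x$. If $\epsilon\|x\|>R$, deleting that point changes neither $\Gamma_{P,Q}$ nor $D_R$ on the ball. Let $c',C'$ be valid for all pairs with one point deleted, and put $\Lambda=\max(2,2C'/c')/\epsilon$.

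Consider a time interval on which $\|y\|\ge\Lambda R$. Cut it whenever $y$ has moved a distance $\epsilon\|x\|$ from its position $x$ at the previous cut. There are finitely many pieces. Each complete piece gains at least $c'\|\Delta y\|-C'R\ge\frac{c'}2\|\Delta y\|$, and the last piece gains at least $c'\|\Delta y\|-C'R$. Summing proves the claim on such an interval.

A general curve splits at its first and last visits to the ball of radius $\Lambda R$ about the origin. The outer parts have just been treated. The endpoints of the middle part are within $2\Lambda R$ of each other, so that part costs at most $CR$. $\square$

### B.2 PROOF OF LEMMA A.3

At time $t$, condition both Gibbs distributions at $x(t)$ on having deficit at most $2\ln(2+t)$. This changes their means by at most $C(2+t)^{-2}$, which is integrable. Let $y(0)=x(0)$, and let $\dot y$ be the difference of the conditioned means. Since deficits are Lipschitz, (a) follows. Part (b) follows from (a) and Lemma A.2.

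For (c), let $\ell\ge1$ bound the diameter of $P\cup Q$, and put $c_1=1/(4\ell^2)$. There are finitely many sets $\operatorname{conv}P'-\operatorname{conv}Q'$ with $P'\subset P$ and $Q'\subset Q$. Those that omit $0$ are at distance at least some $c_0>0$ from it.

Suppose that $\Gamma_{P,Q}(y(r))\ge b>0$, and that $R(t)\le\bar R\le b/4$ on $[r,r+c_1b]$. On this interval the deficits change by at most $b/4$, so $\dot y\in D_{b/2}(y(r))$. Every $v$ in this convex set has $v^\top y(r)\ge b/2$. The set therefore omits $0$, and $\|y(t)-y(r)\|\ge c_0(t-r)$. By Lemma A.2, there is a constant $c_2>0$ with

$$\Gamma_{P,Q}(y(t))\ge b+2c_2(t-r)-C\bar R\qquad(r\le t\le r+c_1b).$$

Define $T_0=0$, $b_j=\lambda+c_2T_j$ and $T_{j+1}=T_j+c_1b_j$. Then $\lambda+T_{j+1}\le Cb_j$. By taking $\delta$ small and $\lambda$ large, we make $R/b_j$ as small as we wish on $[0,T_{j+1}]\cap[0,T]$, uniformly in $j$. Induction gives $\Gamma_{P,Q}(y(T_j))\ge b_j$ whenever $T_j\le T$, and $\Gamma_{P,Q}(y(t))\ge(\lambda+c_2t)/2$ for all $t\le T$. Since $\|x(t)-y(t)\|\le\delta(\lambda+t)+C$, part (c) follows. $\square$

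### B.3 PROOF OF LEMMA A.4

The three bounds hold because $F$ is a difference of two weighted log-sum-exp functions. Suppose that $F(x_k)\to\infty$ and $\nabla F(x_k)\to0$. Along a subsequence both Gibbs distributions converge, and their limits have the same mean. Every point with positive limiting probability has bounded deficit. Averaging scores under the two limits gives $\Gamma(x_k)=O(1)$, a contradiction. $\square$

### B.4 PROOF OF LEMMA A.5

By Lemma A.4, $\|\nabla g\|+\|\nabla^2g\|\le Cg$, and $g$ changes by a bounded factor along one step. Taylor's formula and (8) give

$$\mathbb E_ng_{n+1}\le g_n-\eta_ng_n^2\|\nabla F(\theta_n)\|^2+Cg_n\eta_n^2v_n.$$

We also have $\eta_{n+1}^{-\beta}\le\eta_n^{-\beta}(1+C\eta_n^2\|G_n\|^2)$ and $g_n\eta_n^2v_n\le\epsilon\eta_ng_n^2+C_\epsilon\eta_n^3v_n$. Together with Lemma A.4 these give (11).

Now work on $\mathcal E$, where $F_n\to\infty$ and (11) holds for all large $n$. Lemma A.1(a) with $\beta=1/2$ gives $g_n=O(\eta_n^{1/2})$, so $u_n=O(F_n)$.

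Apply Taylor's formula to $F$ and sum. The drift contributes at least $ct_n-O(1)$. The martingale and the remainders are $O(u_n)$, by Lemma A.1(c) and (9). Hence $t_n=O(F_n)$. Conversely, (10) gives $F_n\le C(1+\|\theta_n\|)=O(t_n+\varrho(u_n))$, and $\varrho(u_n)=o(F_n)$. Thus $F_n\asymp t_n$ and $W_n=O(u_n)=O(t_n)$.

It follows that $\ln(1/h_n)\asymp t_n$. Since $n-1=\sum_{k<n}(t_{k+1}-t_k)/h_k$, we get $\ln n\asymp t_n$. $\square$

### B.5 PROOF OF THEOREM 4.1

(a) Let $\hat g_n=\min(g_n,g_0)$. By (11),

$$\mathbb E_n\hat g_{n+1}\le\hat g_n-c\eta_ng_n^2\mathbf 1\{g_n<g_0\}+C\eta_n^3v_n.$$

By Lemma A.1(a) and $\sum\eta_n=\infty$, the sequence $\hat g_n$ converges to $0$ or to $g_0$.

(b) Fix $\epsilon>0$, and let $n'\le\infty$ be the first $n$ with $\eta_n\le\epsilon$. By Lemma A.5, $g_ne^{-CW_n}$ is a nonnegative supermartingale, and (9) gives $\mathbb EW_{n'}\le C_\epsilon$. So $\sup_{n\le n'}g_n\to0$ in probability as $g_1\to0$. The last display and (9) give

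$$g_0\,\mathbb P(\mathcal E^c)=\mathbb E\hat g_\infty\le\mathbb E\hat g_{n'}+C\epsilon.$$

Let $g_1\to0$ and then $\epsilon\to0$.

(c) Fix a state $s$. Write $\theta_n(a)$, $\pi_n(a)$ and $A_n(a)$ for its logits, action probabilities and advantages. Put $\Delta_n(a)=\theta_{n+1}(a)-\theta_n(a)$, $\rho_n=\rho_{\theta_n}(s)$ and $\omega_n=\eta_n\rho_n$. From (6), (8) and the policy gradient formula,

$$\mathbb E_n|\Delta_n(a)|\le C\omega_n\pi_n(a),\qquad\mathbb E_n\Delta_n(a)^2\le C\eta_n^2\min(\rho_n\pi_n(a),v_n),$$

$$|\mathbb E_n\Delta_n(a)-\omega_n\pi_n(a)A_n(a)|\le C\eta_n^3v_n.$$

**Step 1: exploration.** This step adapts the exploration argument of Robertson et al. (2025). Suppose that $\sum\omega_n=\infty$ but $\sum\omega_n\pi_n(a)<\infty$. By Lemma A.1(b), $\theta_n(a)$ converges. By the same lemma, the total movement of any $\theta_n(a')$ during the steps with $\theta_n(a')\le\theta_n(a)$ is finite. So all logits at $s$ are bounded below. Their sum is constant, so they are bounded, and $\inf\pi_n(a)>0$. This is a contradiction. Since $\sum\eta_n=\infty$, forward induction over the layers gives $\sum\omega_n\pi_n(a)=\infty$ for all $(s,a)$.

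We now prove $V^{\pi_{\theta_n}}(s)\to V^*(s)$ by backward induction. Assume it for later layers. Put $q(a)=Q^*(s,a)$, $U(\theta)=\sum_a\pi_\theta(a|s)q(a)$ and $U_n=U(\theta_n)$. Then $A_n(a)=q(a)-U_n+o(1)$.

**Step 2: $U_n$ converges.** Take a compact interval with rational endpoints that contains no $q(a)$. When $U$ lies in it, $\|\nabla U\|^2=\sum_a\pi_\theta(a|s)^2(q(a)-U)^2\ge c$. Let $\psi\ge0$ be smooth and positive exactly on the interior of the interval, and let $\chi'=\psi^2$. The Hessian of $\chi\circ U$ has norm at most $C\psi(U)$, and its third derivatives are bounded. For large $n$, the drift of $\chi(U_n)$ is therefore at least

$$c\,\omega_n\psi(U_n)^2-C\psi(U_n)\eta_n^2\sqrt{\rho_nv_n}-C\eta_n^3v_n\ \ge\ -C'\eta_n^3v_n.$$

Lemma A.1(a), applied to $\sup\chi-\chi(U_n)$, shows that $\chi(U_n)$ converges. This holds for all such intervals, so $U_n$ has a limit $U_\infty$.

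**Step 3: the limit is optimal.** Let $a^*$ be optimal at $s$, fix $\epsilon>0$, and work on the event $q(a^*)-U_\infty>2\epsilon$. By Step 1 and Lemma A.1(c),

$$\theta_n(a)\Big/\sum_{k<n}\omega_k\pi_k(a)\to q(a)-U_\infty.$$

Hence $\lambda_a:=\pi_n(a)/(\pi_n(a)+\pi_n(a^*))\to0$ whenever $q(a)<U_\infty$.

Let $Y_n=\sum_a\ln(1+e^{\theta_n(a)-\theta_n(a^*)})$. We have $\sum_a\pi_n(a)A_n(a)=0$ and $(1-\lambda_a)\pi_n(a)=\lambda_a\pi_n(a^*)$. So, up to $C\eta_n^3v_n$, the first-order drift of $Y_n$ is

$$-\omega_n\pi_n(a^*)\sum_a\lambda_a\big(A_n(a)+A_n(a^*)\big).$$

The term $a=a^*$ of the sum is $A_n(a^*)$, and every other term is at least $-o(1)$. So this drift is eventually at most $-2\epsilon\,\omega_n\pi_n(a^*)$.

Since $\lambda_a(1-\lambda_a)(\pi_n(a)+\pi_n(a^*))\le\pi_n(a^*)$, the expected Taylor remainder is at most

$$C\eta_n^2\min(\rho_n\pi_n(a^*),v_n)\le\epsilon\,\omega_n\pi_n(a^*)+C_\epsilon\eta_n^3v_n.$$

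Lemma A.1(a) gives $\sum\omega_n\pi_n(a^*)<\infty$, contrary to Step 1. Thus $U_\infty=V^*(s)$ almost surely, which completes the induction. $\square$

### B.6 PROOF OF THEOREM 4.2

Work on $\mathcal E$. By (10) and Lemmas A.1(c) and A.5, $\theta(t)$ is a flow of $(\mathcal P,\mathcal Q)$ on $[0,\infty)$ with error $O(\varrho(t))$.

**Step 1: convergence.** We use the differential inclusion method of Benaïm et al. (2005). Take $y$ from Lemma A.3(a), and put $\zeta(r)=e^{-r}y(e^r)$ for $r\ge0$. This curve is bounded and Lipschitz, and $\dot\zeta+\zeta\in D_{o(1)}(\zeta)$.

Let $x$ be a locally uniform limit of shifts $\zeta(r_k+\cdot)$ with $r_k\to\infty$. Points with positive deficit at $x(r)$ are unused near time $r$ for large $k$. Taking difference quotients gives $\dot x+x\in D_0(x)$ almost everywhere. At almost every time, the derivative of $\max_pp^\top x$ equals $p^\top\dot x$ for every maximizer $p$, and likewise for $q$. So $H=\Gamma-\frac12\|\cdot\|^2$ satisfies

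$$\frac d{dr}H(x)=\|\dot x\|^2.$$

Call $\nu$ a *rest point* if $\nu\in D_0(\nu)$. All $v\in D_0(\nu)$ have $v^\top\nu=\Gamma(\nu)$. So a rest point satisfies $\Gamma(\nu)=\|\nu\|^2$ and is the shortest vector in $D_0(\nu)$. In particular, there are finitely many rest points.

Suppose that $H(\zeta(r))$ does not converge. Choose levels $l'<l$ strictly between its lower and upper limits, with $l$ not the value of $H$ at a rest point. There are arbitrarily late intervals on which $H(\zeta)$ goes from $l$ to $l'$ without exceeding $l$, and their lengths are bounded below. A limit of the corresponding shifts must be constant on an initial interval. This gives a rest point of value $l$, a contradiction.

So $H(\zeta)$ converges, and every limit of shifts is a constant rest point. The limit set of $\zeta$ is connected and finite. Hence $\theta(t)/t\to\nu$ for one rest point $\nu$.

**Step 2: identification.** We have $F_n/t_n\to\Gamma(\nu)=\|\nu\|^2$, which is positive by Lemma A.5. Thus $\theta_n/F_n\to w:=\nu/\|\nu\|^2$ and $\Gamma(w)=1$. So $w$ satisfies the constraints in the theorem. Since $\nu\in D_0(\nu)$, any $w'$ satisfying them has $\nu^\top w'\ge1$, and hence $\|w'\|\ge\|w\|$.

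**Step 3: the rate.** Put

$$P=\mathcal P_0(\nu)-\nu,\qquad Q=\mathcal Q_0(\nu),\qquad\Psi=\Gamma_{P,Q},\qquad z(t)=\theta(t)-t\nu.$$

From now on $\bar p,\bar q$ refer to $P,Q$. These means, the deficits in $P,Q$, and $\Psi$ are all invariant under translation along $\nu$. Points outside $\mathcal P_0(\nu)$ and $\mathcal Q_0(\nu)$ have linearly growing deficits along $\theta(t)$. Therefore

$$\int_0^\infty\big\|\nabla F(\theta(t))-\nu-(\bar p-\bar q)(z(t))\big\|\,dt<\infty. \tag{12}$$

So $z$ is a flow of $(P,Q)$ with error $O(\varrho(t))$, and $z(t)=o(t)$.

Restart this flow at a large time $t$. Its error after a further time $r$ is at most $O(\varrho(t))+\delta r$. If $\Psi(z(t))$ exceeded a large enough multiple of $\varrho(t)$, Lemma A.3(c) would force linear growth of $z$. Hence $\Psi(z(t))\le O(\varrho(t))$. Lemma A.3(b), applied from time $0$, now gives $\|z(t)\|=O(\varrho(t))$. Thus $\theta_n=t_n\nu+O(\varrho(t_n))$, and $t_n\asymp\ln n$ gives the rate. $\square$

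### B.7 PROOF OF THEOREM 4.3

We first prove that, almost surely on $\mathcal E$, the function $\Psi$ has a local maximum.

Fix a nonzero rest point $\nu$ for which it has none. Let $\mathcal E_\nu$ be the part of $\mathcal E$ on which $\theta(t)/t\to\nu$. We must show that $\mathbb P(\mathcal E_\nu)=0$. Near any $z'$, the increment of $\Psi$ is given by $\Gamma_{P_0(z'),Q_0(z')}$. So

$$P_0(z')\not\subset\operatorname{conv}Q_0(z')\qquad\text{for all }z'. \tag{13}$$

Taking $z'=0$ and using $0\in\operatorname{conv}P-\operatorname{conv}Q$ shows that $|P|\ge2$.

**Step 1: good times.** Call $n$ *$m$-good* if some top-scoring point of $\mathcal P$ at $\theta_n$ lies in $P+\nu$ and

$$\Psi(z(t_n))\ge-m,\qquad g_n/\eta_n\le m,\qquad\eta_nv_n/g_n\le m.$$

We claim that, almost surely on $\mathcal E_\nu$, some $m$ has infinitely many $m$-good times. The condition on the top-scoring point holds for all large $n$.

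Let $\delta$ be valid in Lemma A.3 for both $(P,Q)$ and $(Q,P)$, and put $\delta'=\delta/\sqrt d$. For each of the $2d$ signed coordinate vectors $e$, define

$$L_1^e=0,\qquad L^e_{n+1}=\max(0,\ L_n^e-\eta_ne^\top\xi_n-\delta'h_n).$$

Then $e^\top(M_n-M_k)\le L^e_n+\delta'(t_n-t_k)$ for all $k\le n$. Put

$$Y_n=\frac{g_n}{\eta_n}+\sum_e(L_n^e)^2,\qquad m_n=\frac{g_n}{\eta_n}+\frac{\eta_nv_n}{g_n}+\sum_eL_n^e.$$

Expand the squares and use (11) with $\beta=1$. Since $h_ng_n/\eta_n=g_n^2$ and $h_n\eta_nv_n/g_n=\eta_n^2v_n$, we get

$$\mathbb E_nY_{n+1}-Y_n\le-c\,h_nm_n+C(\eta_n^2v_n+h_n)\qquad\text{when }g_n\le g_0.$$

On $\mathcal E$, the last term sums to $O(t_n)$. If $m_n\to\infty$, the sum of the drifts would tend to $-\infty$, contrary to Lemma A.1(a). So $m_n$ is bounded along a subsequence.

Along that subsequence, the reversed curve $t\mapsto z(t_n-t)$ is a flow of $(Q,P)$ on $[0,t_n]$. Its error is at most $O(1)+\delta t$, uniformly in $n$, and $\Gamma_{Q,P}=-\Psi$. If $-\Psi(z(t_n))$ were unbounded above along the subsequence, Lemma A.3(c) would give $-\Psi(z(0))\ge ct_n$ for arbitrarily large $n$. This is impossible, and the claim follows.

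Let $\mathcal E_{\nu,m}\subset\mathcal E_\nu$ be the event that the integral (12) is at most $m$ and infinitely many times are $m$-good. We will find $\varepsilon,\bar g>0$ such that

$$\mathbb P(\mathcal E_{\nu,m}\mid\mathscr F_n)\le1-\varepsilon\quad\text{whenever $n$ is $m$-good and }g_n\le\bar g. \tag{14}$$

By Lévy's zero–one law, the left side tends to $1$ almost surely on $\mathcal E_{\nu,m}$. So (14) implies $\mathbb P(\mathcal E_{\nu,m})=0$ for every $m$, and hence $\mathbb P(\mathcal E_\nu)=0$.

Condition on $\mathscr F_n$ at such a time. We choose constants in this order: $\Lambda$ large, $\delta_1\in(0,1)$ small, $T_*\ge1$ large depending on $m$, and finally $\bar g$ small.

**Step 2: a scale and a target.** Let $\gamma$ be the difference between the two highest scores in $P$ at $\theta_n$. The corresponding points of $\mathcal P$ have Gibbs probabilities at least $c$ and $ce^{-\gamma}$. So $\operatorname{tr}\mathcal I(\theta_n)\ge ce^{-\gamma}$, and Assumption 3.2 gives $v_n+g_n\ge ce^{-\gamma}$. Since $n$ is $m$-good,

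$$\eta_n/g_n\le C_me^\gamma. \tag{15}$$

Let $l=|P|+|Q|$ and $T'=\max(T_*,\gamma/\Lambda^{2l+1})$. By the pigeonhole principle, there is $T\in\{T',\Lambda^2T',\dots,\Lambda^{2l}T'\}$ such that no deficit in $P$ or $Q$ at $\theta_n$ lies in $(T/\Lambda,\Lambda T)$. Let $P',Q'$ be the points with deficit at most $T/\Lambda$. In all cases $\gamma\le\Lambda^{2l+1}T$. If $|P'|\ge2$, then $\gamma\le T/\Lambda$, which forces $T'=T_*$ and $T\le\Lambda^{2l}T_*$.

Project $\theta_n$ onto the subspace where the scores are constant over $P'$ and constant over $Q'$. This moves it by at most $CT/\Lambda$. For large $\Lambda$, the top-scoring sets at the projection are exactly $P'$ and $Q'$. By (13), some $p\in P'$ is at distance at least $c_0>0$ from $\operatorname{conv}Q'$, where $c_0$ depends only on $P,Q$.

**Step 3: a change of measure.** Put $b_k=p-\bar p(\theta_k)$. We will define $\mathscr F_k$-measurable vectors $\hat b_k$, recursively in $k\ge n$, with $\|\hat b_k\|\le\|b_k\|$. Let

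$$N_k=M_k-M_n-\sum_{n\le i<k}h_i\hat b_i.$$

For $j\ge0$, let $k_j$ be the first $k\ge n$ with $t_k-t_n\ge2^jT$ or $\|N_k\|>2^jT$. We set $\hat b_k=0$ for $k\ge k_0$.

Up to time $k_j$ we have $\|\theta_k-\theta_n\|\le C2^jT$. Also $1/\eta_{k+1}-1/\eta_k\le C\eta_k=Ch_k/g_k$. Therefore

$$|\ln(g_k/g_n)|\le C2^jT,\qquad\frac1{\eta_k}\le\frac1{\eta_n}+\frac{e^{C2^jT}}{g_n}\qquad(n\le k\le k_j). \tag{16}$$

For large $\Lambda$, the points outside $P'$ and $Q'$ keep a deficit of at least $T$ up to time $k_0$.

We now construct a measure $\tilde{\mathbb P}$ under which $N$ is a martingale, together with vectors satisfying

$$\|\hat b_k-b_k\|\le1/T\qquad(n\le k<k_0). \tag{17}$$

If $|P'|=1$, then $\|b_k\|\le Ce^{-T}$, and we take $\hat b_k=0$ and $\tilde{\mathbb P}=\mathbb P$.

Otherwise $T$ is bounded by a constant. Before $k_0$, the Gibbs probability of $p+\nu$ in $\mathcal P$ is then bounded below. Conditioning that Gibbs distribution on $P+\nu$ shows that $\mu\mathcal I(\theta_k)\succeq\mu_0b_kb_k^\top$ for a constant $\mu_0>0$. Put

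$$\Sigma_k=\mathbb E_k[\xi_k\xi_k^\top],\qquad\epsilon=\mu_0/T^2,\qquad x_k=(\Sigma_k+\epsilon I)^{-1}b_k,\qquad\hat b_k=\Sigma_kx_k.$$

For small $\bar g$, Assumption 3.2 and (16) give $\Sigma_k+\epsilon I\succeq\mu_0b_kb_k^\top$. Thus $b_k^\top x_k\ge\mu_0(b_k^\top x_k)^2$, and

$$x_k^\top\Sigma_kx_k+\epsilon\|x_k\|^2=b_k^\top x_k\le1/\mu_0.$$

In particular $\|\hat b_k-b_k\|=\epsilon\|x_k\|\le1/T$, which is (17).

Let $\tilde{\mathbb P}$ have density

$$Z=\prod_{n\le k<k_0}(1-g_kx_k^\top\xi_k).$$

For small $\bar g$ the factors are positive. They have conditional mean one and conditional second moment at most $1+g_k^2/\mu_0$. By (16) and $g_n/\eta_n\le m$, the sum $\sum_{n\le k<k_0}g_k^2=\sum_{n\le k<k_0}h_k(g_k/\eta_k)$ is bounded by a constant. Hence $\mathbb E_nZ^2\le C_*$, with $C_*\ge1$ independent of $n$. Finally, $\tilde{\mathbb E}_k[-\eta_k\xi_k]=h_k\hat b_k$, so $N$ is a $\tilde{\mathbb P}$-martingale.

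**Step 4: the remaining noise is small.** By (9), (15) and (16),

$$\sum_{n\le k<k_j}\eta_k^2\|G_k\|^2\le C(2^jT+\gamma)+C_m\le C_{\Lambda,m}2^jT.$$

By Doob's inequality, $\sup_{n\le k\le k_j}\|N_k\|$ exceeds $\delta_12^{j-1}T$ with $\tilde{\mathbb P}$-probability at most $4C_{\Lambda,m}/(\delta_1^22^jT)$. Let $\mathcal N$ be the event that this happens for no $j\ge0$. For large $T_*$ we get $\tilde{\mathbb P}(\mathcal N\mid\mathscr F_n)\ge1/2$. By Cauchy–Schwarz,

$$\mathbb P(\mathcal N\mid\mathscr F_n)\ge\varepsilon:=1/(4C_*).$$

On $\mathcal N$, no $k_j$ is triggered by the size of $N$, and $\|N_k\|\le\delta_1(T+t_k-t_n)$ for all $k\ge n$.

**Step 5: escape.** Suppose that $\mathcal N$ and $\mathcal E_{\nu,m}$ both occur. By (10), (12) and (17), the curve $z(t_n+\cdot)$ is a flow of $(\{p\},Q')$ on $[0,T]$, with error at most $\delta_1T+m+C$. Its drift lies in the convex set $p-\operatorname{conv}Q'$. So its displacement is at least $c_0T$ minus that error.

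At the start, $\Gamma_{\{p\},Q'}\ge\Psi-T/\Lambda\ge-m-T/\Lambda$. At the end, $\Psi\ge\Gamma_{\{p\},Q'}$, because the maximum over $Q$ is still attained in $Q'$. Lemma A.3(b) gives

$$\Psi(z(t_n+T))\ge cc_0T-T/\Lambda-C\big(\delta_1T+\ln(2+T)+m\big)\ge\tfrac12cc_0T=:\lambda.$$

Here $c,C$ can be chosen uniformly over the finitely many pairs $(\{p\},Q')$.

The curve $t\mapsto z(t_n+T+t)$ is a flow of $(P,Q)$ with error at most $\delta_1(3T+t)+m+C\le\delta(\lambda+t)$. By Lemma A.3(c), $\Psi(z(t))$ grows linearly. This contradicts $z(t)=o(t)$. So the two events are disjoint, and (14) follows.

**Proof of (a).** Let $\nu$ now be the actual limit, and let $z^*$ be a local maximum of $\Psi$. Near $\nu$ we have $\Gamma(\theta)=\nu^\top\theta+\Psi(\theta)$. The function $\Psi$ is positively homogeneous and invariant along $\nu$. So for small $\epsilon>0$, the point $\theta'=\nu+\epsilon z^*$ is a local maximum of $\Gamma(\theta)-\nu^\top\theta$.

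Let $f$ be greedy for $\theta'$. For small $\epsilon$ it is also greedy for $w$, and it is optimal because $\Gamma(w)>0$. Let $\Gamma_f(\theta)$ be the smallest of the sums in (5), evaluated at $\theta$. This function is concave and positively homogeneous. It is at most $\Gamma$, with equality at $\theta'$ and at $w$.

Thus $\Gamma_f(\theta)-\nu^\top\theta$ has a local maximum at $\theta'$. By concavity the maximum is global, and by homogeneity $\Gamma_f(\theta)\le\nu^\top\theta$ everywhere. Every feasible $w'$ in (5) therefore has $\nu^\top w'\ge1$, so $\|w'\|\ge\|w\|$. Since $w$ is feasible, $w=w_f$.

**Proof of (b).** View $\phi$ as a matrix, so that $\Phi(f)=\phi\mathbf 1_f$, where $\mathbf 1_f$ is the indicator of the pairs $(s,f(s))$. Call the vectors $\mathbf 1_f-\mathbf 1_{f'}$ *differences*.

Take a subspace $L$ spanned by differences, and two differences $b,b'$ with $b'\notin L+\mathbb Rb$. The projection of $\phi b$ onto $(\phi L)^\perp$ depends only on the restriction of $\phi$ to $L+\mathbb Rb$. By Fubini's theorem, the set of $\phi$ for which this projection is nonzero and orthogonal to $\phi b'$ is null. We exclude these finitely many null sets.

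At the point $\theta'$ from (a), let $L$ be spanned by the differences between two top-scoring policies of $\Pi$ and those between two top-scoring policies of $\Pi^-$. Let $b$ be the difference between one policy of each kind. These policies are also top-scoring at $\nu$, so $\nu\perp\phi L$ and $\nu^\top\phi b=\|\nu\|^2$. In the directions of $(\phi L)^\perp$, the function $\Gamma(\theta)-\nu^\top\theta$ is affine near $\theta'$ and has a local maximum there. So $\phi b-\nu\in\phi L$, and $\nu$ is the projection considered above.

Let $b'$ be a difference between two policies that are both top-scoring at $\nu$, either in $\Pi$ or in $\Pi^-$. Then $\nu^\top\phi b'=0$. By the choice of the null set, $b'\in L+\mathbb Rb$. Since $\nu^\top\phi b\ne0$, in fact $b'\in L$.

So all ties at $\nu$ persist at $\theta'$, and $\Psi(\theta'+x)=\Psi(\theta')+\Psi(x)$ for all $x$. Local maximality gives $\Psi\le0$. Hence $\Gamma(\theta)\le\nu^\top\theta$ for all directions near $\nu$, with equality at $\nu$. On the unit sphere, $\nu^\top\theta$ has its unique maximum at $\nu/\|\nu\|=w/\|w\|$. $\square$

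### B.8 PROOF OF THEOREM 4.4

Call the sum in (2), evaluated at $w$, the cost of a path. A path of positive cost has a first non-greedy action, taken at a state that a greedy policy reaches. So its cost is at least $\kappa$. Since $\Gamma(w)=1$, we get $\kappa\le1$.

We have $\theta_n=F_nw+o(F_n)$ and

$$\operatorname{tr}\mathcal I_s(\theta)=\tfrac12\sum_{a,a'}\pi_\theta(a|s)\pi_\theta(a'|s)\|\phi(s,a)-\phi(s,a')\|^2.$$

Consider $\sum_s\rho_{\theta_n}(s)\operatorname{tr}\mathcal I_s(\theta_n)$. The states reachable at zero cost contribute $e^{-\kappa F_n+o(F_n)}$, and the others contribute at most that order. By (7) and $g_n=e^{-F_n}$,

$$v_n+g_n=e^{-\kappa F_n+o(F_n)}.$$

Next, $1/\eta_{k+1}-1/\eta_k\asymp\eta_k\|G_k\|^2$. Lemma A.1(b) and $F_n\sim\|\nu\|^2t_n$ give

$$\frac1{\eta_n}+t_n\asymp\sum_{k<n}h_k\frac{v_k+g_k}{g_k}=\int_0^{t_n}e^{(1-\kappa)\|\nu\|^2t+o(t)}\,dt=e^{(1-\kappa)F_n+o(F_n)}.$$

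Hence $1/\eta_n=e^{(1-\kappa)F_n+o(F_n)}$. For $\kappa=1$, the lower bound comes from $\eta_n\le\eta_1$. Finally,

$$n-1=\sum_{k<n}\frac{h_k}{\eta_kg_k}=\int_0^{t_n}e^{(2-\kappa)\|\nu\|^2t+o(t)}\,dt=e^{(2-\kappa)F_n+o(F_n)}.$$

So $F_n/\ln n\to1/(2-\kappa)$, which gives both claims. $\square$
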